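# Optimal sensing of continuous signals via mid-pulse feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele, Meister, Zhao, Chen and Huang proved that a single-mode Gaussian sensor with bounded squeezing needs exponential time to learn a parity hidden in blocks of $T$ pulses. Their model lets the learner act at any instant, yet all their protocols act between pulses. We show that reacting in the middle of a pulse is a resource in its own right, once a second, idle mode is available. First, we determine the optimal sensing time for their parity problem at every fixed squeezing $z$. It is $\Phi(z/\sqrt2)^{-T+o(T)}$, where $\Phi$ is the standard normal distribution function. Two modes attain this rate, $o(T/\log T)$ modes cannot improve it, and one mode cannot attain it. Without squeezing, the base of the exponential is $1.3153\ldots$, while the best previous protocol had base $2$. Second, we give a problem that an unsqueezed sensor with mid-pulse feedback solves from a constant number of blocks. Without such feedback, Gaussian sensors with bounded squeezing need exponentially many blocks, however many modes they have.

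## I. Introduction

Quantum resources can exponentially reduce the cost of learning a classical signal. This is known for entanglement [2], for squeezing [3], and for a single control or memory qubit [4]. In those results the signal is accessed by querying a channel. A physical signal arrives continuously, and an experimenter can intervene while it does.

Mele, Meister, Zhao, Chen and Huang [1] proved a separation that allows for this freedom. Their signal is a train of pulses, with a parity hidden in each block of $T$ pulses. Their learner may prepare, rotate and measure one bosonic mode at adaptively chosen times. Learning the parity takes exponential time when the squeezing is $o(\sqrt{\log T})$, and polynomial time when it is $\omega(\sqrt{\log T})$.

In that work, interventions inside a pulse appear only as something the lower bound must exclude. Every protocol in [1] acts at pulse boundaries, and the analysis there shows that adaptive measurements confined to one pulse do no better than a single measurement. We therefore ask:

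> *Does it ever help to react to a pulse before it has ended?*

It helps exponentially. The extra hardware is one mode, prepared in the vacuum, that the learner can swap with the sensor. The early part of a pulse is measured, and the outcome decides how the late part is added to the extra mode. That mode then accumulates a nonlinear function of the whole block while carrying only one unit of vacuum noise.

We use this idea to build a protocol for the parity problem of [1], and we prove that its exponent is optimal (Theorem 1). We then use it to obtain a constant-versus-exponential separation with no squeezing at all (Theorem 2). Along the way we address two questions left open in [1], concerning several modes and non-destructive measurements. Appendix A discusses related work.

## II. Main Results

As in [1], a sensor mode evolves under

$$\hat H(t)=f(t)\,\hat p,\qquad f(t)=\sum_{i\ge1}m_i\,\varphi(t-i+1).$$

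The known pulse shape $\varphi$ is continuous, positive on $(0,1)$, zero elsewhere, and has unit area. Pulse $i$ thus displaces the position $\hat x$ by $m_i$.

An *$M$-mode Gaussian protocol with squeezing bounded by $z\ge1$* holds at most $M$ modes, of which only the sensor feels the signal. It may:

1. prepare fresh modes in Gaussian states in which every quadrature has variance at least $1/(2z^2)$;
2. apply beam splitters, phase-space rotations and displacements;
3. perform any destructive Gaussian measurement on any subset of its modes;
4. process the outcomes classically.

The operations and their times may depend on all earlier outcomes. The number of operations per pulse is bounded, but the bound is arbitrary. Modes may stay coherent across any number of blocks. The case $M=1$ is the model of [1].

A protocol has *no mid-pulse feedback* if everything it does strictly inside a pulse is determined by the record available when that pulse starts. This covers adaptive protocols that query each pulse as a channel. We call a protocol *restricted* if it has only one mode or has no mid-pulse feedback.

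We measure sensing time by the number of blocks, $N=\lceil T_{\rm sensing}/T\rceil$. To solve a problem means to succeed with probability at least $2/3$ on every instance. Logarithms are natural.

### A. Two sensing problems

**Problem 1 (CV Learning Parity [1]).** A string $s\in\{0,1\}^T$ is unknown. In each block, independently, the coefficients form a uniformly random $x\in\{0,1\}^T$ with $x\cdot s\equiv0\pmod 2$. Output $s$.

Ref. [1] shows that testing a given parity is easy if $s$ is announced before sensing, and hard if it is announced afterwards. In our second problem, each pulse announces whether it takes part in the parity.

**Problem 2 (CV Inner Product).** A number $K\ge2$ is known and a bit $b$ is unknown. In each block, independently, $u,x\in\{0,1\}^T$ are uniformly random subject to $u_1=1$ and $u\cdot x\equiv b\pmod 2$. The coefficients are $m_i=Ku_i+x_i$. Output $b$.

### B. The optimal sensing time and an exponential separation

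Let
$$p_z=\Phi(z/\sqrt2).$$
This is the probability that a squeezed probe with homodyne detection reads one binary pulse correctly.

**Theorem 1 (Optimal sensing time for CV Learning Parity).** *Fix $z\ge1$. Let $N_M$ be the least number of blocks with which an $M$-mode Gaussian protocol with squeezing bounded by $z$ solves Problem 1.*

1. *For every $M\ge2$,*
$$\frac{p_z^{-T}}{50\,(4zT)^{4M}}\ \le\ N_M\ \le\ p_z^{-T}\exp\!\big(O(T^{2/3}\log^2T)\big).$$
*In particular, $N_M=p_z^{-T+o(T)}$ whenever $2\le M=o(T/\log T)$.*

2. *There is a constant $\lambda_z<p_z$, with $\lambda_z\le(1+e^{-z^2})^{-1}$, such that*
$$N_1\ \ge\ \frac{\lambda_z^{-T}}{100\,T(4zT)^4}.$$
*The same bound holds with any number of modes for protocols that have no mid-pulse feedback and measure all their modes at the end of each block.*

For $z=1$, the bases of the exponentials compare as follows.

| Protocols without squeezing | Lower bound | Upper bound |
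|---|---|---|
| One mode, Ref. [1] | $1.0005\ldots$ | $2$ |
| One mode, with Theorem 1 | $1.3678\ldots$ | $2$ |
| From two to $o(T/\log T)$ modes | $1.3153\ldots$ | $1.3153\ldots$ |

Our upper bound applies to every problem with independent, identically distributed binary blocks that can be solved from polynomially many exact samples (Corollary 12). So, for these sensors, parity has the largest exponent among all such problems.

**Theorem 2 (Exponential separation via mid-pulse feedback).** *The following hold for Problem 2.*

1. *If $K\ge1+20\sqrt{\log(200T)}$, a two-mode protocol with $z=1$ solves it from $2000$ blocks.*
2. *If $K\ge CT$ for a suitable absolute constant $C$, one unsqueezed mode solves it from $O(1)$ blocks, provided it may be measured non-destructively. It suffices to mix it with the vacuum on a beam splitter and homodyne the reflected port.*
3. *For every $K$ and $z$, a restricted protocol needs at least $\frac13(1+e^{-z^2})^{(T-1)/2}$ blocks.*

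With squeezing $\omega(\sqrt{\log T})$, reading the pulses one at a time solves Problem 2 from one block. Among restricted protocols, squeezing therefore gives an exponential advantage on this problem. Mid-pulse feedback reduces that advantage to a constant factor.

#### 1. Proof outline

***Guess, then certify.*** Spend a fraction $1-\delta$ of pulse $i$ to obtain a guess $\tilde x_i$. Add the remaining fraction to the idle mode, with a sign and an offset set by $\tilde x_i$. After the block, this mode is displaced by $\delta$ times the number of wrong guesses. A homodyne outcome far in the negative tail certifies that this number is zero. Requiring such an outcome costs a factor $\exp(O(\delta^{-2}\log^2T))$. So almost the whole cost of a certified sample is the probability $p_z^T$ of guessing correctly. For Problem 2, the early part of each pulse reveals $u_i$, and the late part is added only when $u_i=1$.

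***Lower bounds.*** We follow the Wigner function of all the modes, jointly with the measurement record. Bounded squeezing makes its logarithm convex up to a fixed quadratic. This property survives taking a maximum over the past signal, and it implies that no protocol guesses a block with probability above $p_z^T$.

A hybrid argument over blocks would then give only the square root of the bound we need. To recover the full exponent, we show that the modes carried into the next block expose only a low-dimensional space of functions of the current block. A martingale argument completes the proof.

For restricted protocols, each pulse reduces to a translation by a vector fixed in advance. A pointwise inequality then gives the stronger bounds.

## III. Discussion

Ref. [1] asks about $n$ modes that all feel the same signal. When beam splitters are allowed, such an array is equivalent to one sensor with its signal multiplied by $\sqrt n$, together with $n-1$ idle modes. For fixed $n\ge2$, Theorem 1 therefore holds with $z$ replaced by $\sqrt n\,z$. This includes entangled inputs and adaptivity between modes.

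Certification is independent of how the guesses are made. At $z=1$, Dolinar's photon-counting receiver [8] has symmetric errors and reads a pulse correctly with probability $\frac12(1+\sqrt{1-e^{-1/2}})$. Using it in Appendix E lowers the base to $1.229\ldots$, below the Gaussian optimum of Theorem 1. We have not proved a matching non-Gaussian lower bound.

We have not determined the exact exponent for one mode, nor for arbitrarily many modes kept coherent between blocks. Our protocols assume lossless operations. The subexponential factor in Theorem 1 is large, so that improvement is asymptotic. It would also be interesting to obtain Theorem 2 with bounded pulse amplitudes.

---

## Appendices

Appendix A reviews earlier work. Appendices B and C set up the tools, and Appendix D proves the lower bounds. Appendices E and F give the protocols.

## Appendix A: Relation to previous work

The closest work is Ref. [1], from which we take the signal model and Problem 1. Its lower bound is $\frac13\exp(Te^{-3z^2}/90)$ blocks, for one mode. Two of its protocols are direct ancestors of ours. One checks a *blind* guess of a block by postselecting on a Gaussian tail, in time $2^{T+o(T)}$. The other measures a *known* parity by summing pulses coherently. Our addition is to obtain the guess, or the parity, from the same pulses that are being summed.

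Refs. [2–4] prove channel-query separations. In particular, Kannan et al. [4] obtain an exponential advantage from one memory qubit under non-Gaussian control. The memory in Theorem 2 only ever holds coherent states, and the lower bound there allows unlimited Gaussian memory. Park and Oh [5] prove an exponential advantage for stationary signals, and Blue et al. [6] study persistent quantum memory for patterns spread over time slots. As noted in [1], Prabhu et al. [7] give an example in which changing the interrogation time removes an exponential separation.

Several ingredients have classical origins. Feedback within a pulse goes back to Dolinar [8], and following a tentative decision with a confirmation phase is standard in coding with feedback [9]. Relating random parities to guessing and collision probabilities is the idea of the leftover hash lemma [10]. Semi-log-convex functions are studied by Eldan and Lee [11]. Lemma 3 is proved by Stein's method [12] and is in the spirit of the Gaussian gradient estimates of Bakry and Ledoux [13]. The composition of the functions $\beta_r$ below, and the adaptive splitting of one Gaussian observation, are familiar from Gaussian differential privacy [14, 15].

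## Appendix B: Preliminaries on semi-log-convex densities

Call $g:\mathbb R^n\to[0,\infty)$ *semi-log-convex* if $g\equiv0$, or if $g>0$ and $\log g(w)+|w|^2/2$ is convex. A Gaussian density has this property exactly when its covariance is at least $I$.

The class is closed under translations, orthogonal maps, tensor products and restrictions to affine subspaces. By Hölder's inequality, sums and integrals of log-convex functions are log-convex. The class is therefore also closed under positive mixtures, marginals, and $(g_x)_x\mapsto(\sum_xg_x^\alpha)^{1/\alpha}$ for $1\le\alpha\le\infty$. Midpoint convexity gives

$$g(w+v)\,g(w-v)\ge e^{-|v|^2}g(w)^2.\tag{1}$$

Write $\phi=\Phi'$, $\tau_vg=g(\cdot-v)$, and $G$ for a standard Gaussian variable. For $r\ge0$ define

$$\beta_r(p)=\Phi(\Phi^{-1}(p)+r).$$

This is the largest power of a test of size $p$ between $\mathcal N(0,1)$ and $\mathcal N(r,1)$. It is increasing and concave in $p$, and $\beta_r\circ\beta_{r'}=\beta_{r+r'}$.

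**Lemma 3 (Translations).** *If $g$ is a semi-log-convex probability density and $0\le h\le1$, then $\int h\,\tau_vg\le\beta_{|v|}(\int hg)$.*

*Proof.* Restricting to lines parallel to $v$ and using concavity of $\beta_{|v|}$ reduces the claim to one dimension. Convolution with a narrow Gaussian preserves the class and approximates $g$ in $L^1$. So we may assume that $g$ is smooth, vanishes at infinity, and has $g'\in L^1$. The score $\xi=-g'/g$ satisfies $\xi'\le1$.

Fix $c\in\mathbb R$ and let
$$\psi(t)=\int_0^1\Pr\big[at+\sqrt{1-a^2}\,G>c\big]\,da.$$
This function is bounded and nondecreasing. It is the Ornstein–Uhlenbeck solution of Stein's equation
$$t\psi(t)-\psi'(t)=(t-c)_+-\mathbb E(G-c)_+.$$
Since $\psi'\ge0$ and $\xi'\le1$,
$$g\,[\xi\psi(\xi)-\psi'(\xi)]\le g\,[\xi\psi(\xi)-\psi'(\xi)\xi']=-(g\,\psi(\xi))'.$$
Integrating gives $\int g\,(\xi-c)_+\le\mathbb E(G-c)_+=\phi(c)-c\,\Phi(-c)$.

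Let $P(\theta)=\int h\,\tau_\theta g$. Outside trivial cases, $0<P<1$. For every $c$,
$$P'(\theta)=\int h(w+\theta)\,\xi(w)g(w)\,dw\le cP(\theta)+\phi(c)-c\,\Phi(-c).$$
Choosing $c=-\Phi^{-1}(P(\theta))$ gives $(\Phi^{-1}\circ P)'\le1$. Integrate from $0$ to $|v|$. ∎

We use the following case of **Blackwell's theorem** [16]. Let $Q_0,Q_1$ be probability measures on a standard Borel space. Suppose $\int h\,dQ_1\le\beta_r(\int h\,dQ_0)$ for all $0\le h\le1$. Then one Markov kernel maps $\mathcal N(0,1)$ to $Q_0$ and $\mathcal N(r,1)$ to $Q_1$.

We also use Minkowski's inequality. For a Markov kernel $\mathcal P$ acting on densities, it reads

$$\Big(\sum_x(\mathcal Pg_x)^\alpha\Big)^{1/\alpha}\le\mathcal P\Big[\Big(\sum_xg_x^\alpha\Big)^{1/\alpha}\Big].\tag{2}$$

## Appendix C: Gaussian protocols in phase space

Set $d=\sqrt2\,z$ and multiply all quadratures by $d$. In the Wigner representation [17], a Gaussian protocol is exactly a classical process on pairs $Z=(y,w)$. Here $y$ is the learner's transcript, including its random seed, and $w$ is a hidden phase-space point. The steps act as follows.

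- A preparation appends Gaussian coordinates with covariance at least $I$.
- A beam splitter, rotation or displacement applies an orthogonal map or a translation.
- A portion of area $a$ of pulse $i$ translates the sensor's position coordinate by $d\,a\,m_i$.
- A measurement records a linear function of the measured modes' coordinates plus independent noise, and discards those coordinates.

We treat discarding a mode as a measurement, and assume that a measured sensor is replaced at once by a fresh mode.

By Appendix B, each step preserves the property that the joint density $W(y,w)$ is semi-log-convex in $w$ for almost every $y$. We call such densities *admissible*. For every fixed signal, the density of $Z$ is admissible at all times.

When studying one block, we fix the earlier blocks and number the current pulses $1,\dots,T$. Let $Z_0$ be the pair at the start of the block, and $Z_i$ the pair after all operations up to and including the end of pulse $i$. Let $\mathcal P_m$ be the kernel from $Z_{i-1}$ to $Z_i$ when $m_i=m$. When the coefficients are independent uniform bits $x_i$, write $\mu_i$ for the posterior of $(x_1,\dots,x_i)$ given $Z_i$, and $\|\mu_i\|_\alpha$ for its $\ell^\alpha$ norm.

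## Appendix D: Lower bounds on the minimum sensing time

### 1. Guessing a block with an arbitrary protocol

**Lemma 4 (One pulse).** *For every protocol, every admissible probability density $g$, and every $0\le h\le1$,*
$$\int h\,\mathcal P_1g\le\beta_d\Big(\int h\,\mathcal P_0g\Big).$$

*Proof.* We prove the bound with $\beta_{da}$ for any final portion of the pulse of area $a$. The induction is on the maximum number of remaining operations. By concavity we may fix $y$. The area $t\le a$ that arrives before the next operation is then fixed. If no operation remains, Lemma 3 gives the claim.

Otherwise, let $\pi_{jk}$ be the expectation of $h$ when the coefficient is $j$ before that operation and $k$ after it. Lemma 3 gives $\pi_{10}\le\beta_{dt}(\pi_{00})$. The density just after the operation is admissible, so the induction hypothesis gives $\pi_{11}\le\beta_{d(a-t)}(\pi_{10})$. Composing the two bounds gives $\pi_{11}\le\beta_{da}(\pi_{00})$. ∎

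Define
$$p_{z,\alpha}=\tfrac12\int\big(\phi^\alpha+(\tau_d\phi)^\alpha\big)^{1/\alpha}.$$
Note that $p_{z,\infty}=\Phi(d/2)=p_z$.

**Lemma 5 (One block).** *For every protocol and $1\le\alpha\le\infty$, we have $\mathbb E\|\mu_i\|_\alpha\le p_{z,\alpha}^{\,i}$.*

*Proof.* For $x\in\{0,1\}^i$, let $W_x$ be the density of $Z_i$ given $x$. Put $g_i=(\sum_xW_x^\alpha)^{1/\alpha}$. This function is admissible, and $\mathbb E\|\mu_i\|_\alpha=2^{-i}\int g_i$. By (2),
$$g_i\le\big((\mathcal P_0g_{i-1})^\alpha+(\mathcal P_1g_{i-1})^\alpha\big)^{1/\alpha}.$$
Divide by $\int g_{i-1}$. By Lemma 4 and Blackwell's theorem, the two densities on the right become the images of $\phi$ and $\tau_d\phi$ under one kernel. Applying (2) to that kernel gives $\int g_i\le2p_{z,\alpha}\int g_{i-1}$. Finally, $\int g_0=1$. ∎

### 2. Restricted protocols

**Lemma 6 (A pulse is one translation).** *Fix a restricted protocol and a pulse $i$. One can extend $Z_{i-1}=(y,w)$ to $(y,\bar w)$ by appending fresh Gaussian coordinates of covariance at least $I$, and choose $v=v(y)$ with $|v|\le d$, so that the following holds. The pair $Z_i$ is obtained from $(y,\bar w+m_iv)$ by a Markov kernel that does not depend on the signal.*

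*Proof.* Suppose there is no mid-pulse feedback. Given $y$, append at the start all the modes to be prepared inside the pulse. Set measured modes aside and postpone their measurements to its end. The pulse then acts as $\bar w\mapsto O(\bar w+m_iv)+w_0$, with $O$ orthogonal and $O,v,w_0$ determined by $y$. The vector $v$ is $d$ times an average of unit vectors, so $|v|\le d$. The remaining operations do not involve the signal.

Suppose instead that there is one mode. Let $t$ be the area that arrives before the first measurement in this pulse, with $t=1$ if there is none. It is determined by $y$. Up to a known rotation and displacement, the old mode is translated by $m_iv_0$, where $|v_0|\le dt$. The fresh modes that follow are likewise translated by $m_iv_1,m_iv_2,\dots$. These vectors are chosen adaptively and satisfy $\sum_{k\ge1}|v_k|\le r:=d(1-t)$.

All the fresh modes can be simulated from one variable $Y\sim\mathcal N(rm_i,1)$. Given $\rho=|v_1|$, rotate the pair consisting of $Y$ and a new standard Gaussian. This gives independent variables with laws $\mathcal N(\rho m_i,1)$ and $\mathcal N(r'm_i,1)$, where $r'=\sqrt{r^2-\rho^2}\ge r-\rho$. Use the first as the coordinate along $v_1$. Add signal-independent noise to obtain the required covariance, which is at least $I$. Repeat with the second variable in place of $Y$.

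So we append one standard Gaussian coordinate and take $v=(v_0,r)$. Its norm is at most $dt+r=d$. ∎

Put $\kappa=(1+e^{-z^2})^{-1}$.

**Lemma 7 (Contraction).** *Consider a restricted protocol.*

*(a) Let $m_j=Ku_j+x_j$ with any $K\ge0$. Define*
$$\Gamma_i=\mathbb E\Big[\mathbb E\big[(-1)^{u_1x_1+\dots+u_ix_i}\,\big|\,u_1,\dots,u_i,Z_i\big]^2\Big].$$
*If $(u_i,x_i)$ is uniform on $\{0,1\}^2$ and independent of the past, then $\Gamma_i\le\kappa\,\Gamma_{i-1}$.*

*(b) For uniform binary coefficients and $k\ge2$, we have $\mathbb E\|\mu_i\|_k^k\le\big(\frac12+\frac12\kappa^{k-1}\big)^i$.*

*Proof.* (a) Fix $u_1,\dots,u_{i-1}$. Let $q$ be the density of $(y,\bar w)$, which is admissible. Let $A$ be $q$ times the conditional expectation of the parity sign of the first $i-1$ pulses. Then $\Gamma_{i-1}$ is the average of $\int A^2/q$ over the fixed bits.

By Lemma 6 and Jensen's inequality, replacing $Z_i$ by $(y,\bar w+m_iv)$ can only increase $\Gamma_i$. Since $u_i$ is given, we may subtract $Ku_iv$. The density is then $(q+\tau_vq)/2$, and the signed density is $(A+(-1)^{u_i}\tau_vA)/2$. Averaging over $u_i$ cancels the cross term and leaves
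$$\frac12\int\frac{A^2+(\tau_vA)^2}{q+\tau_vq}=\frac12\int\frac{A^2}{q}\Big[\frac1{1+a}+\frac1{1+a'}\Big],\qquad a=\frac{\tau_vq}{q},\quad a'=\frac{\tau_{-v}q}{q}.$$
Let $c=e^{-z^2}$. By (1), $aa'\ge c^2$, and so $a+a'\ge2c$. The bracket therefore equals
$$1+\frac{1-aa'}{1+a+a'+aa'}\le1+\frac{1-c^2}{(1+c)^2}=2\kappa.$$

(b) Let $q_x$ be the joint density of $(y,\bar w)$ and the first $i-1$ bits, so that $q=\sum_xq_x$. Then $\mathbb E\|\mu_{i-1}\|_k^k=\sum_x\int q_x^k/q^{k-1}$. The same replacement and change of variables give
$$\mathbb E\|\mu_i\|_k^k\le\frac12\sum_x\int\frac{q_x^k}{q^{k-1}}\big[(1+a)^{1-k}+(1+a')^{1-k}\big].$$
Since $\max(a,a')\ge c$, the bracket is at most $1+\kappa^{k-1}$. ∎

**Lemma 8 (A strict gap).** *There is $\lambda_z\in[\frac12,\kappa]$ with $\lambda_z<p_z$ such that every restricted protocol satisfies $\mathbb E\|\mu_i\|_2^2\le\lambda_z^i$.*

*Proof.* Take $K=0$ and uniform $u$ in Lemma 7(a). Parseval's identity gives $\mathbb E\|\mu_i\|_2^2=\Gamma_i\le\kappa^i$.

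For the strict gap, choose $k\ge2$ with $\rho:=\frac12+\frac12\kappa^{k-1}<p_z$. For $\alpha>k$ put $t=1/((\alpha-1)(k-1))$, so that $\alpha/(\alpha-1)=(1-t)+tk$. Jensen's inequality and monotonicity of $\ell^\alpha$ norms give
$$\|\mu_i\|_2^2\le\|\mu_i\|_\alpha^{\alpha/(\alpha-1)}\le\|\mu_i\|_\alpha^{1-t}\,\|\mu_i\|_k^{kt}.$$
By Hölder's inequality and Lemmas 5 and 7(b), $\mathbb E\|\mu_i\|_2^2\le(p_{z,\alpha}^{1-t}\rho^t)^i$.

For $0\le r\le1$ we have $(1+r^\alpha)^{1/\alpha}\le1+r^\alpha/\alpha$. Dominated convergence then shows $p_{z,\alpha}=p_z+o(1/\alpha)$. Since $t=\Theta(1/\alpha)$ and $\rho<p_z$, we have $p_{z,\alpha}^{1-t}\rho^t<p_z$ for large $\alpha$. Let $\lambda_z$ be the smaller of this number and $\kappa$. ∎

### 3. Lower bound for the CV Inner Product problem

*Proof of Theorem 2, part 3.* Interpolate between $b=0$ and $b=1$ by changing the parity of one block at a time. In comparing two neighbouring hybrids, fix the earlier blocks. The later blocks act on $Z_T$ by a common Markov kernel.

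Take as reference the uniform law on $(u,x)$ with $u_1=1$. The two laws of the changed block have densities $1\pm(-1)^{u\cdot x}$ with respect to it. The total variation distance between the two laws of $Z_T$ is thus
$$\mathbb E\,\big|\mathbb E[(-1)^{u\cdot x}\mid Z_T]\big|\le\sqrt{\Gamma_T}\le\kappa^{(T-1)/2}.$$
Here we used $\Gamma_1\le1$ and Lemma 7(a) for $i\ge2$. Success requires the two extreme hybrids to be at distance at least $1/3$. Hence $N\kappa^{(T-1)/2}\ge1/3$. ∎

### 4. Lower bound for the CV Learning Parity problem

Set $D=(4zT)^{4M}$ and $\zeta=2^{-5T^2}$.

**Lemma 9 (What the modes carry forward).** *Fix the earlier blocks and the transcript $y$ up to the end of the current block $x\in\{0,1\}^T$. The conditional mean of $w$ at that time has the form $w_0+Bx$. There is a space $\mathcal V$ of functions of $Bx$, containing the constants and of dimension at most $D$, with the following property. For every $0\le h\le1$, the function $x\mapsto\mathbb E[h(w)\mid x,y]$ is uniformly within $\zeta$ of an element of $\mathcal V$.*

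*Proof.* Given $y$, all the operations are fixed. So $w$ has conditional law $\mathcal N(w_0+Bx,\Sigma)$ in dimension at most $2M$, where $w_0,B,\Sigma$ do not depend on $x$. The same holds at each earlier time, and $\Sigma\ge I$ by admissibility.

Follow the quantity $|\Sigma^{-1/2}B_i|$ through the block, where $B_i$ is column $i$. It starts at zero. The translations during pulse $i$ increase it by at most $d$ in total. Preparations, unitaries and the other pulses leave it unchanged.

Measurements cannot increase it. Indeed, half its square is the relative entropy between the laws of $w$ for two signals differing in bit $i$. Data processing and the chain rule bound the average conditional relative entropy after a measurement by the value before it. For Gaussians, this conditional relative entropy is the same for every outcome.

Hence $\xi=\Sigma^{-1/2}Bx$ satisfies $|\xi|^2\le2z^2T^2$. Expand $h(w_0+\Sigma^{1/2}\,\cdot\,)$ in orthonormal Hermite polynomials, with coefficients $c_{\mathbf k}$. Then $\sum c_{\mathbf k}^2\le1$ and
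$$\mathbb E[h(w)\mid x,y]=\sum_{\mathbf k}c_{\mathbf k}\,\frac{\xi^{\mathbf k}}{\sqrt{\mathbf k!}}.$$
Let $L=\lceil11z^2T^2\rceil$, so that $L\ge2e|\xi|^2$. By Cauchy–Schwarz, the terms of degree above $L$ contribute at most
$$\Big(\sum_{k>L}\frac{|\xi|^{2k}}{k!}\Big)^{1/2}\le2^{-L/2}\le\zeta.$$
Take $\mathcal V$ to be the polynomials of degree at most $L$ in $\xi$. Its dimension is at most $(L+1)^{2M}\le D$. ∎

From now on, expectations refer to the uniform signal, that is, to the hidden string $0$. Under the conditioning of Lemma 9, let $\mu$ be the posterior of the current block. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ in $L^2(\mu)$, and let $\chi_s(x)=(-1)^{s\cdot x}$. For an orthonormal basis $(\psi_k)$ of $\mathcal V$ in $L^2(\mu)$, Parseval's identity on the cube gives

$$\Lambda:=2^{-T}\sum_s\|\Pi\chi_s\|_{L^2(\mu)}^2=\sum_k\sum_x\mu(x)^2\psi_k(x)^2.\tag{3}$$

**Lemma 10 (From one block to many).** *Suppose $\mathbb E\Lambda\le\gamma$ for every block, where $\gamma\ge2^{-T}$. If the protocol solves Problem 1, then $N\ge1/(50\gamma)$.*

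*Proof.* Let $\mathcal F_l$ be generated by the first $l$ blocks $x^{(1)},\dots,x^{(l)}$ and the transcript up to their end. For $s\ne0$, let $V_l\in[0,1]$ be the probability, given $\mathcal F_l$, of a nonzero output when all the remaining blocks satisfy the parity $s$. Take $s$ uniform among the nonzero strings and independent of everything else. Correctness gives $\mathbb EV_0\ge2/3$ and $\mathbb EV_N\le1/3$.

Put $\Delta_l=V_l-V_{l-1}$. A block satisfying the parity has density $1+\chi_s$ with respect to the uniform law. Therefore
$$b_l:=\mathbb E[\Delta_l\mid\mathcal F_{l-1},s]=-\mathbb E[\chi_s(x^{(l)})\Delta_l\mid\mathcal F_{l-1},s].$$
Let $R=\sum_l\mathbb E|b_l|$ and $Q=\sum_l\mathbb E\Delta_l^2$. Then $R\ge1/3$. Summing the identity $\Delta_l^2=V_l^2-V_{l-1}^2-2V_{l-1}\Delta_l$ gives
$$Q\le1+2R\le15R^2.$$

Now condition as in Lemma 9. The future depends on block $l$ only through $(y,w)$. So $\Delta_l$, as a function of that block, is within $\zeta$ of $\mathcal V$. In $L^2(\mu)$ this implies
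$$|\langle\chi_s,\Delta_l\rangle|\le\|\Pi\chi_s\|\,\|\Delta_l\|+\zeta.$$
The space $\mathcal V$ does not depend on $s$, and averaging over nonzero $s$ gives $\mathbb E\|\Pi\chi_s\|^2\le2\gamma$. Summing over blocks and using Cauchy–Schwarz,
$$R\le\sqrt{2N\gamma Q}+N\zeta.$$
Suppose $N\gamma\le1/50$. Since $\zeta\le\gamma$, we get $R\le\sqrt{3/5}\,R+1/50$. This forces $R<1/10$, a contradiction. ∎

*Proof of the lower bounds in Theorem 1.* We bound $\mathbb E\Lambda$ in three cases and apply Lemma 10.

**Arbitrary protocols.** By (3), $\Lambda\le D\|\mu\|_\infty$. Jensen's inequality and Lemma 5 give $\mathbb E\|\mu\|_\infty\le\mathbb E\|\mu_T\|_\infty\le p_z^T$. Take $\gamma=Dp_z^T$.

**No mid-pulse feedback, with all modes measured after each block.** Here $B=0$, so $\mathcal V$ consists of the constants and $\Lambda=\|\mu\|_2^2$. By Jensen's inequality and Lemma 8, we can take $\gamma=\lambda_z^T$.

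**One mode.** Let $J$ be the pulse containing the last measurement of the block, counting a measurement at the end of a pulse as part of that pulse. Set $J=1$ if there is no measurement. The transcript determines $J$. Under $\mu$, the bits after $J$ are uniform and independent of the others. The columns $B_i$ with $i<J$ vanish, so each $\psi_k$ depends only on $x_J,\dots,x_T$. Summing first over $x_{<J}$ in (3) gives
$$\Lambda\le D\,2^{-(T-J)}\sum_{x_J}\mu(x_J)\sum_{x_{<J}}\mu(x_{<J}\mid x_J)^2.$$
For fixed $j$, the pair $(x_j,y)$ is obtained from $Z_{j-1}$ by a kernel that does not depend on $x_{<j}$. So the double sum, with $j$ in place of $J$, has expectation at most $\mathbb E\|\mu_{j-1}\|_2^2\le\lambda_z^{j-1}$. Summing over the possible values of $J$ and using $\lambda_z\ge\frac12$,
$$\mathbb E\Lambda\le D\sum_{j=1}^T2^{-(T-j)}\lambda_z^{j-1}\le2TD\lambda_z^T.$$
Take this as $\gamma$, with $D=(4zT)^4$. ∎

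## Appendix E: Protocol to solve the CV Learning Parity problem

We return to the original units, in which the vacuum has position variance $1/2$. The second mode is called the *register*. To *expose* the register means to swap it into the sensor, wait, and swap it back.

Fix $0<\delta\le1/2$ and $0<\varepsilon<1$, and put $\theta=\log(2T/\varepsilon)/(2\delta)$.

> **Certified readout of one block**
>
> 1. Prepare the register in the vacuum.
> 2. For each pulse $i=1,\dots,T$:
>    - Prepare the sensor with mean zero and position variance $1/(2z^2)$. Measure its position once a fraction $1-\delta$ of the pulse area has arrived.
>    - Set $\tilde x_i=1$ if the outcome exceeds $(1-\delta)/2$, and $\tilde x_i=0$ otherwise.
>    - Expose the register to the rest of the pulse. If $\tilde x_i=1$, rotate it by $\pi$ before and after the exposure, and then displace its position by $\delta$.
> 3. Measure the position of the register. Accept $\tilde x$ if the outcome is at most $-\theta$.

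**Theorem 11 (Certified readout).** *For every $x\in\{0,1\}^T$, the protocol accepts with the same probability*
$$a\ge\pi^{-1/2}\,p_z^T\,e^{-\delta T-(\theta+1)^2},$$
*and $\Pr[\tilde x\ne x\mid\mathrm{accept}]\le\varepsilon$.*

*Proof.* Whatever $x$ is, the errors $e_i=x_i\oplus\tilde x_i$ are independent, with
$$\Pr[e_i=0]=p:=\Phi\big((1-\delta)z/\sqrt2\big)\ge\tfrac12.$$
For $t\ge1/2$ and $c>0$,
$$\frac{d}{dt}\log\Phi(tc)=\frac{c\,\phi(tc)}{\Phi(tc)}\le4\max_r r\phi(r)<1.$$
Hence $p\ge e^{-\delta}p_z$.

Pulse $i$ moves the register by $\delta x_i$ if $\tilde x_i=0$, and by $\delta(1-x_i)$ if $\tilde x_i=1$. In both cases the shift is $\delta e_i$. The final outcome is therefore $\delta|e|+\nu$. Here $|e|$ is the Hamming weight, and $\nu$ is independent noise with density $\pi^{-1/2}e^{-\nu^2}$. It follows that
$$a\ge\Pr[e=0,\ \mathrm{accept}]=p^T\Pr[\nu\le-\theta]\ge p^T\pi^{-1/2}e^{-(\theta+1)^2}.$$

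Comparing densities gives
$$\Pr[\nu\le-\theta-\delta k]\le e^{-2\theta\delta k}\Pr[\nu\le-\theta]=\Big(\frac{\varepsilon}{2T}\Big)^k\Pr[\nu\le-\theta].$$
No error string is more likely than $e=0$. Summing over the nonzero ones,
$$\frac{\Pr[e\ne0,\ \mathrm{accept}]}{\Pr[e=0,\ \mathrm{accept}]}\le\Big(1+\frac{\varepsilon}{2T}\Big)^T-1\le\varepsilon.\qquad∎$$

**Corollary 12.** *Consider a problem whose blocks are independent samples from an unknown distribution on $\{0,1\}^T$. Suppose it can be solved with probability $9/10$ from $n=\operatorname{poly}(T)$ exact samples. Then a two-mode protocol with squeezing bounded by $z$ solves it from $p_z^{-T}\exp(O(T^{2/3}\log^2T))$ blocks.*

*Proof.* Take $\varepsilon=1/(10n)$ and $\delta=\min(\frac12,T^{-1/3})$, and run certified readout on $\lceil10n/a\rceil$ blocks. The expected wait for $n$ acceptances is $n/a$. By Markov's inequality, fewer than $n$ blocks are accepted with probability at most $1/10$.

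Acceptance is independent of the block, so the accepted blocks are independent samples from the original distribution. The first $n$ of them are all read correctly except with probability $1/10$. The total failure probability is at most $3/10$. Finally, $\delta T+(\theta+1)^2=O(T^{2/3}\log^2T)$. ∎

For Problem 1, take $n=T+4$. By a union bound over hyperplanes, the exact samples fail to span $\{x:x\cdot s\equiv0\}$ with probability at most $2^{T-n}=1/16$. When they span it, Gaussian elimination returns $s$. This completes the proof of Theorem 1.

## Appendix F: Protocols to solve the CV Inner Product problem

For $\nu\sim\mathcal N(0,\frac12)$, we use $\mathbb Ee^{i\omega\nu}=e^{-\omega^2/4}$ and $\Pr[\nu>t]\le\frac12e^{-t^2}$ for $t\ge0$.

*Proof of Theorem 2, part 1.* Start each block with the register in the vacuum. Let a fresh vacuum sensor receive the first tenth of the area of pulse $i$, and measure its position. Set $\tilde u_i=1$ if the outcome exceeds $(K+1)/20$, and $\tilde u_i=0$ otherwise. If $\tilde u_i=1$, expose the register to the rest of the pulse and displace it by $-9K/10$. At the end of the block, measure the register's position $r$.

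Each guess has a margin of at least $(K-1)/20$, so it is wrong with probability at most $1/(400T)$. If all the guesses are right, then $r=\frac9{10}\sum_iu_ix_i+\nu$. The sum has parity $b$, and hence
$$\mathbb E\big[(-1)^b\cos(10\pi r/9)\big]\ge e^{-25\pi^2/81}-\tfrac2{400}>0.04.$$
Decide $b$ from the sign of the average cosine over $2000$ blocks. By Chebyshev's inequality, the error probability is at most $1/(2000\cdot0.04^2)<1/3$. ∎

*Proof of Theorem 2, part 2.* Put
$$t=2^{-1/T},\qquad\rho=\sqrt{1-t^2},\qquad c_i=t^i/2,\qquad S_i=\sum_{j\le i}u_jx_j.$$
Concavity of $a\mapsto1-4^{-a}$ gives $\rho^2\ge3/(4T)$. Start each block in the vacuum. As long as no guess is wrong, we maintain a coherent state with mean position $c_iS_i$ after pulse $i$.

After a quarter of the area of pulse $i$, the mean is $c_{i-1}S_{i-1}+m_i/4$. This is at most $T/2$ if $u_i=0$, and at least $K/4$ if $u_i=1$. Mix the mode with the vacuum on a beam splitter of amplitude transmissivity $t$, and measure the position of the reflected port. Threshold at $\rho(T/2+K/4)/2$. For $K\ge CT$ with $C>2$, this finds $u_i$ except with probability $\exp(-3(C-2)^2T/256)$. The transmitted state is coherent, with mean $c_iS_{i-1}+tm_i/4$.

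Enclosing a suitable part of the remaining pulse between rotations by $\pi$ adds $\lambda m_i$ to the mean, for any chosen $\lambda\in[-\frac34,\frac34]$. Take $\lambda=c_iu_i-t/4$, and then displace by $-Kc_iu_i$. The mean becomes $c_iS_i$, as required.

The final position measurement gives $r=S_T/4+\nu$ when all the guesses are right. Therefore
$$\mathbb E\big[(-1)^b\cos(4\pi r)\big]\ge e^{-4\pi^2}-2T\exp\!\big(-3(C-2)^2T/256\big).$$
For a large enough absolute constant $C$, this exceeds $\frac12e^{-4\pi^2}$ for all $T$. Averaging over a constant number of blocks determines $b$. ∎
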